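# Existence and uniqueness of time-consistent monotone mean-variance portfolios in complete markets with random parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium portfolios for monotone mean-variance preferences, and for their strictly monotone extension indexed by a random variable $\zeta$. The market is complete and Brownian, with bounded coefficients and bounded inverse volatility. Wang, Chen and Liu constructed an open-loop equilibrium for deterministic parameters and proved uniqueness within a restricted class. We let the volatility and the risk premium be adapted processes without any regularity, on an arbitrary horizon. If the interest rate is deterministic and a non-cancellation condition holds near maturity, we prove that there is exactly one open-loop equilibrium among all square-integrable controls. The condition holds for every constant $\zeta$, including the classical case $\zeta=0$, when the risk premium is bounded away from zero. Under the same condition we construct a closed-loop equilibrium for random interest rates with bounded zero-coupon bond volatility. It is unique among feedbacks that add a wealth-independent position to that bond.

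## 1 Introduction

The mean-variance (MV) criterion can rank a payoff below one that it dominates in every state. Maccheroni, Marinacci, Rustichini and Taboga (2009) removed this defect by introducing monotone mean-variance (MMV) preferences. Precommitted MMV portfolios are now well understood; see Trybuła and Zawisza (2019), Černý (2020) and Hu, Shi and Xu (2023). Wang, Chen, Liu and Cui (2024) proposed the strictly monotone (SMMV) family, in which a random variable $\zeta$ bounds the marginal value of wealth from below. The choice $\zeta=0$ gives MMV.

These criteria are time-inconsistent. Following Strotz (1955), one therefore looks for an equilibrium among the successive selves of the investor. This may be an open-loop Nash equilibrium control (ONEC) or a closed-loop one (CNEC). For MV, see Basak and Chabakauri (2010), Hu, Jin and Zhou (2012, 2017), Björk, Khapko and Murgoci (2017) and T. Wang (2018). For nonlinear law-dependent preferences, Liang, Xia and Yuan (2023) give verification theorems. With random parameters they solve a weighted utility example, which reduces to a two-dimensional backward stochastic differential equation (BSDE). Liang, Wang and Xia (2024) prove uniqueness among deterministic strategies for a class of preferences in deterministic markets.

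The closest work is Wang, Chen and Liu (2025), hereafter WCL. They characterize SMMV equilibria with random parameters, but establish existence only for deterministic ones. Their Theorem 5.1 gives an ONEC in semi-closed form. It is shown to be unique among equilibria whose conditional distribution function is twice continuously differentiable and has a deterministic value and slope at a certain threshold. For a deterministic interest rate, their Theorem 3.5 ties the general problem to a nonlocal backward stochastic partial differential equation, and they leave uniqueness open.

The equilibrium condition involves a continuum of conditional expectations, evaluated at a moving threshold. The preference has no curvature above the threshold, and its second derivative jumps there. The theory of infinite quadratic BSDE families in Hernández (2021) requires small data and differentiability in the parameter. Large data can destroy solvability even for finite quadratic systems (Frei and dos Reis, 2011).

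We work in a complete market with bounded coefficients and bounded inverse volatility. We also assume that $\zeta$ does not cancel the market noise near maturity; this is condition (NC) in Section 2.3. Our contributions are the following.

*Firstly*, for a deterministic interest rate we prove that an ONEC exists and is unique among all square-integrable controls (Theorem 5.1). The volatility and the risk premium need not be Markovian, continuous or small, and the horizon is arbitrary. Under the standing assumptions of WCL, (NC) holds for every constant $\zeta$ and for a dense class of random $\zeta$. For these preferences, this answers their uniqueness question and extends existence to random markets.

*Secondly*, for deterministic parameters we remove both restrictions from their uniqueness statement (Corollary 5.2).

*Finally*, we construct a CNEC when the interest rate is also random, provided that the zero-coupon bond has bounded volatility. It is unique in a specified affine class of feedbacks (Theorem 5.3).

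The proof has three steps. An energy identity bounds the curvature of the preference from below along every equilibrium. Non-cancellation then makes the conditional distribution function of $\zeta/\theta$ plus terminal wealth Hölder continuous, where $\theta$ is the risk aversion. A function that is both monotone and Hölder has more than half a derivative in $L^2$. This is enough to evaluate martingale integrands at the moving threshold, and it yields a contraction on time steps of uniform length.

Several ingredients are borrowed. The optimized certainty equivalent form of the preference is known (Ben-Tal and Teboulle, 2007; Černý, 2020; WCL). Martingale representations indexed by the threshold come from WCL, and stochastic Lebesgue differentiation in this context from Hu, Jin and Zhou (2017). Contraction in a small BMO ball goes back to Tevzadze (2008). Lemma 4.2 is a variant of the delocalization estimates of Gurel-Gurevich, Peres and Zeitouni (2014); see also Armstrong and Zeitouni (2016).

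Section 2 sets up the model. Section 3 reduces both equilibrium problems to one equation, which Section 4 solves. Section 5 contains the results on portfolios, and Section 6 concludes. Proofs are in the appendix.

## 2 Model and problem formulation

### 2.1 Notation

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$. We write $\mathbb E_t$, $\mathbb P_t$ and $\operatorname{Var}_t$ for conditioning on $\mathcal F_t$, using regular conditional laws. Martingales are taken continuous. The space of progressive $\mathbb R^d$-valued processes with $\mathbb E\int_0^T|z_s|^2ds<\infty$ is $\mathbb L^2_{\mathbb F}$. For a random variable $Y$ and a process $z$, set
$$\|Y\|_{t,k}=(\mathbb E_t|Y|^k)^{1/k},\qquad \|Y\|_{[t]}^2=\sup_{s\ge t}\|\operatorname{Var}_sY\|_\infty,\qquad \|z\|_{[t]}^2=\sup_{s\ge t}\Big\|\mathbb E_s\int_s^T|z_v|^2dv\Big\|_\infty .$$
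Processes defined on a subinterval are extended by zero. For a convex function, a prime denotes the left derivative.

### 2.2 Wealth dynamics

The interest rate $r$, the $d\times d$ volatility matrix $\sigma$, its inverse, and the risk premium $\vartheta$ are bounded and progressive. Investing the amounts $\pi\in\mathbb L^2_{\mathbb F}$ produces the wealth
$$dX^\pi_t=r_tX^\pi_t\,dt+\sigma_t^\top\pi_t\cdot(dW_t+\vartheta_t\,dt),\qquad X_0^\pi=x_0. \tag{1}$$
The set $\mathcal U$ consists of the random feedbacks $\Pi(t,x)$ for which (1), with $\pi_t=\Pi(t,X_t)$, is uniquely solvable and $\pi\in\mathbb L^2_{\mathbb F}$.

Let $b_t$ be the price of the zero-coupon bond maturing at $T$, that is, the risk-neutral conditional expectation of $e^{-\int_t^Tr_sds}$. It is bounded and bounded away from zero. Its volatility $\varsigma$ is defined by $db_t/b_t=r_tdt+\varsigma_t\cdot(dW_t+\vartheta_tdt)$. Itô's formula gives
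$$d(X^\pi_t/b_t)=b_t^{-1}(\sigma_t^\top\pi_t-X^\pi_t\varsigma_t)\cdot\big(dW_t+(\vartheta_t-\varsigma_t)dt\big). \tag{2}$$
If $r$ is deterministic, then $\varsigma=0$.

### 2.3 SMMV objective function

Fix $\theta>0$, $\delta\in(0,1]$ and an $\mathcal F_T$-measurable $\zeta$ with $0\le\zeta\le1-\delta$. The objective is
$$J(t,\pi)=\operatorname*{ess\,inf}\Big\{\mathbb E_t[X_T^\pi M]+\tfrac1{2\theta}\operatorname{Var}_tM:\ M\in L^2(\mathcal F_T),\ M\ge\zeta,\ \mathbb E_tM=1\Big\}.$$
Put $\ell=1-\zeta\in[\delta,1]$, $g(y)=y\vee(-\ell)$ and $G(y)=\int_0^yg$. For $\Xi\in L^2(\mathcal F_T)$ define
$$m_t(a)=\mathbb E_tg(a-\Xi),\qquad V_t(a)=\mathbb E_tG(a-\Xi),\qquad \Delta_t=\min_aV_t(a),\qquad \mathcal J_t(\Xi)=\mathbb E_t\Xi-\Delta_t .$$
The function $m_t=V_t'$ is convex and nondecreasing, and its range contains $(-\delta,\infty)$. It therefore has a unique zero $a_t$, which minimizes $V_t$. Note that $a_T=\Xi$ and $\Delta_T=0$.

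Since $G(y)=\max_{z\ge-\ell}(yz-z^2/2)$, with maximizer $g(y)$, the substitution $z=M-1$ gives
$$J(t,\pi)=\theta^{-1}\mathcal J_t(\theta X_T^\pi).$$
This is formula (7) of WCL. Their threshold is $\lambda_t=(1+a_t)/\theta$.

We use the following non-cancellation condition.

**(NC)** There are $T_0<T$ and $0<c_0\le C_0$ such that, almost surely for each $t\in[T_0,T]$,
$$c_0(T-t)\le\operatorname{Var}_t\Big(\zeta+\int_t^T\vartheta_s\cdot dW_s\Big)\le C_0(T-t).$$

**Remark 2.1.** WCL assume throughout that $|\vartheta|\ge\underline\vartheta$ for a constant $\underline\vartheta>0$. In that case the triangle inequality gives (NC) whenever
$$\limsup_{t\uparrow T}\|\operatorname{Var}_t\zeta\|_\infty/(T-t)<\underline\vartheta^2 .$$
This covers constant $\zeta$, and Lipschitz functions of $\int_0^Th_sds$ for bounded progressive $h$. It also covers every $\zeta$ that is $\mathcal F_{T'}$-measurable for some $T'<T$. These last variables are $L^2$-dense among the admissible ones.

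### 2.4 Time-inconsistent control problem

We use the equilibrium notions of WCL.

**Definition 2.2.** A control $\bar\pi\in\mathbb L^2_{\mathbb F}$ is an ONEC if, for a.e. $t$ and every $\xi\in L^2(\mathcal F_t;\mathbb R^d)$,
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J(t,\bar\pi+\xi1_{[t,t+\varepsilon)})-J(t,\bar\pi)\big)\le0\quad\text{a.s.}$$
A feedback $\bar\Pi\in\mathcal U$, generating the control $\bar\pi$, is a CNEC if the same holds for a different perturbation. This perturbation agrees with $\bar\pi$ before $t$, holds the amount $\xi$ on $[t,t+\varepsilon)$, and afterwards applies $\bar\Pi$ to the perturbed wealth.

## 3 Characterization for equilibria

Let $\mathbb H$ be the separable Hilbert space of locally absolutely continuous functions with finite norm
$$\|\phi\|_{\mathbb H}^2=\phi(0)^2+\int_{\mathbb R}\frac{\phi'(a)^2}{1+a^2}\,da .$$
By Cauchy–Schwarz, $|\phi(a)|\le2(1+a^2)\|\phi\|_{\mathbb H}$. For a square-integrable $\phi$ with values in a separable Hilbert space, write $\mathcal Z[\phi]$ for the integrand in
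$$\mathbb E_t\phi=\mathbb E\phi+\int_0^t\mathcal Z_s[\phi]\cdot dW_s .$$
The random function $g(\cdot-\Xi)$ belongs to $L^2(\mathcal F_T;\mathbb H)$. Hence $n_t:=\mathcal Z_t[g(\cdot-\Xi)]$ is continuous in $a$, and $n_t(a_t)$ is well defined.

Given a bounded progressive process $\kappa$, we say that $\Xi\in L^2(\mathcal F_T)$ *solves* (E) *on* $[t_0,T]$ if
$$n_t(a_t)=-\kappa_t\qquad dt\otimes d\mathbb P\text{-a.e. on }[t_0,T]\times\Omega. \tag{E}$$
Adding an element of $L^2(\mathcal F_{t_0})$ to $\Xi$ preserves this property; see (P3) in Section A.1.

**Lemma 3.1.** Let $\Xi\in L^2(\mathcal F_T)$ and $e_t=\kappa_t+n_t(a_t)$. The following holds for a.e. $t$. Suppose that $v\in\mathbb L^2_{\mathbb F}$ satisfies $\mathbb E_t\int_t^{t+\varepsilon}|v_s-v_t|^2ds=o(\varepsilon)$ a.s. Put
$$\chi_\varepsilon=\int_t^{t+\varepsilon}v_s\cdot(dW_s+\kappa_sds).$$
Then, almost surely,
$$\varepsilon\big(v_t\cdot e_t-\tfrac12|v_t|^2\big)+o(\varepsilon)\le\mathcal J_t(\Xi+\chi_\varepsilon)-\mathcal J_t(\Xi)\le\varepsilon\, v_t\cdot e_t+o(\varepsilon).$$

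*Proof.* See Section A.2. □

When $\varsigma$ is bounded, each $u\in\mathbb L^2_{\mathbb F}$ defines a feedback in $\mathcal U$,
$$\Pi^u(t,x)=(\sigma_t^\top)^{-1}(x\varsigma_t+b_tu_t). \tag{3}$$
It places current wealth in the zero-coupon bond and adds a position that does not depend on wealth.

**Theorem 3.2.**

(i) Let $r$ be deterministic. A control $\pi$ is an ONEC if and only if $\theta X_T^\pi$ solves (E) on $[0,T]$ with $\kappa=\vartheta$.

(ii) Let $\varsigma$ be bounded. The feedback $\Pi^u$ is a CNEC if and only if $\theta$ times its terminal wealth solves (E) on $[0,T]$ with $\kappa=\vartheta-\varsigma$.

*Proof.* See Section A.3. □

For $d=1$, part (i) is the deterministic-rate case of Theorem 3.3 of WCL. We include a proof so that our argument does not depend on theirs.

## 4 Solvability of the equilibrium equation

Fix a bounded progressive $\kappa$, and set
$$\bar\kappa=\|\kappa\|_\infty,\qquad \Lambda=e^{\bar\kappa^2T/\delta^2},\qquad \underline p=\frac1{4\Lambda},\qquad \rho_0=\frac{\underline p\,\delta}{16}.$$
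A *profile at time* $t_1$ is an $\mathcal F_{t_1}$-measurable random convex function $f$ such that
$$f(0)=0,\qquad 0\le f'\le1,\qquad f'\ge\underline p\ \text{ on }[-\delta/2,\infty).$$
For example, $g$ is a profile at time $T$.

The first lemma applies to every square-integrable solution and does not use (NC). Let $\beta_t\ge1$ be the average of the reciprocals of the two one-sided derivatives of $m_t$ at $a_t$.

**Lemma 4.1.** Let $\Xi$ solve (E) on $[t_0,T]$, and let $t_0\le s\le t\le T$. Then
$$2\Delta_t=\mathbb E_t\int_t^T\beta_v|\kappa_v|^2dv,\qquad \beta_t\le\mathbb E_t\exp\Big(\delta^{-2}\int_t^T|\kappa_v|^2dv\Big). \tag{4}$$
The function $m_t(a_t+\cdot)$ is a profile at time $t$. Moreover, $a_t\in L^2$ and
$$\|a_t\|_{[s]}\le C_1\sqrt{t-s}, \tag{5}$$
where $C_1$ depends only on $(\bar\kappa,\delta,T)$.

*Proof.* See Section A.4. □

**Lemma 4.2.** For $0<c\le c'$ there are $\alpha\in(0,1)$ and $H<\infty$, depending only on $(c,c')$, with the following property. Suppose that $K\in L^2(\mathcal F_T)$ satisfies $c(T-t)\le\operatorname{Var}_tK\le c'(T-t)$ for all $t\in[t_0,T]$. Then
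$$\mathbb P_t(|K-x|\le h)\le H\big(h/\sqrt{T-t}\big)^\alpha,\qquad t\in[t_0,T),\ x\in\mathbb R,\ h>0. \tag{6}$$

*Proof.* See Section A.5. □

We next localize (E) in time. Fix $t_0<t_1\le T$ and a profile $f$ at time $t_1$. Put
$$p=f'(0),\qquad \psi(y)=f(y)-py,\qquad P_s=\mathbb E_sp,\qquad \eta=\mathcal Z[p].$$
For $Y\in L^2(\mathcal F_{t_1})$ with $\|Y\|_{[t_0]}\le\rho_0$, let $a_s^Y$ be the zero of $a\mapsto\mathbb E_sf(a-Y)$. The local equation is
$$\mathcal Z_s[f(\cdot-Y)](a_s^Y)=-\kappa_s\quad\text{a.e. on }[t_0,t_1]\times\Omega. \tag{7}$$
Write $\mu_s^Y(a)=\mathbb E_s\psi(a-Y)$ and $\nu^Y=\mathcal Z[\psi(\cdot-Y)]$. Define
$$\mathcal R_s(Y)=\nu_s^Y(a_s^Y)-\mu_s^Y(a_s^Y)\frac{\eta_s}{P_s},\qquad \mathcal I(z)=\int_{t_0}^{t_1}\frac{z_s}{P_s}\cdot\Big(dW_s-\frac{\eta_s}{P_s}ds\Big),\qquad \mathcal T(Y)=\mathcal I\big(\kappa+\mathcal R(Y)\big).$$

**Lemma 4.3.** For $Y,Y'$ as above and $s\in[t_0,t_1]$, the zeros exist, are unique, and satisfy
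$$\big|a_s^Y-a_s^{Y'}-\mathbb E_s[Y-Y']\big|\le2\underline p^{-1}\|Y-Y'\|_{[s]}. \tag{8}$$
We have $\|\mathcal I(z)\|_{[t_0]}\le3\underline p^{-2}\|z\|_{[t_0]}$. If $\|\mathcal R(Y)\|_{[t_0]}<\infty$, then (7) holds if and only if $Y-\mathcal T(Y)$ is $\mathcal F_{t_0}$-measurable.

*Proof.* See Section A.6. □

Note that $\mathcal R(0)=0$. The next lemma is the main estimate. Its constants $C$ depend only on $(\alpha,H,L,\delta,\underline p)$.

**Lemma 4.4.** Let $\alpha\in(0,1)$.

(i) Suppose that $f'$ is $\alpha$-Hölder with deterministic constant $H$, and that $\|Y^0\|_{[t_0]},\|Y^1\|_{[t_0]}\le\rho\le\rho_0$. Then
$$\|\mathcal R(Y^1)-\mathcal R(Y^0)\|_{[t_0]}\le C\rho^{\alpha/4}\|Y^1-Y^0\|_{[t_0]}.$$

(ii) Let $t_1=T$, $f=g$ and $0<L\sqrt{T-t_0}\le\rho_0$. Suppose that $\|Y\|_{[t]}\le L\sqrt{T-t}$ for all $t\in[t_0,T]$. Then $\|\mathcal R(Y)\|_{[t]}\le C(T-t)$ for these $t$.

(iii) Let $Y^0,Y^1$ be as in (ii). Suppose that (6) holds for $K=(1-w)Y^0+wY^1+\zeta$, for every $w\in[0,1]$. Then
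$$\|\mathcal R(Y^1)-\mathcal R(Y^0)\|_{[t_0]}\le C\sqrt{T-t_0}\,\|Y^1-Y^0\|_{[t_0]}.$$

*Proof.* See Section A.7. □

**Theorem 4.5.** Let $\kappa$ be bounded and progressive, and suppose that (NC) holds with $\kappa$ in place of $\vartheta$. Then (E) has a solution $\Xi\in L^2(\mathcal F_T)$ on $[0,T]$, unique up to an additive constant. For $t<T$, the conditional law of $\Xi+\zeta$ given $\mathcal F_t$ has a Hölder continuous distribution function.

*Proof.* See Section A.8. □

## 5 Existence and uniqueness for ONEC and CNEC

**Theorem 5.1.** Assume that $r$ is deterministic and that (NC) holds. Then there is exactly one ONEC $\bar\pi\in\mathbb L^2_{\mathbb F}$, up to $dt\otimes d\mathbb P$-null sets. For $t<T$, with $\beta_t=1/\mathbb P_t(X_T^{\bar\pi}+\zeta/\theta\le\lambda_t)$, it satisfies
$$J(t,\bar\pi)=\mathbb E_tX_T^{\bar\pi}-\frac1{2\theta}\mathbb E_t\int_t^T\beta_s|\vartheta_s|^2ds,\qquad 1\le\beta_t\le\mathbb E_t\exp\Big(\delta^{-2}\int_t^T|\vartheta_s|^2ds\Big).$$

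*Proof.* See Section A.9. □

For deterministic parameters, $\beta$ is the factor by which WCL multiply the MV equilibrium. Let $\Phi$ be the standard normal distribution function, and let $\Psi$ be the inverse of $x\mapsto\int_{-\infty}^x\Phi$.

**Corollary 5.2.** Let $d=1$, and let $(r,\sigma,\vartheta,\zeta)$ be deterministic with $|\vartheta|$ bounded away from zero. Let $\beta$ be the continuous solution, constructed in Theorem 5.1 of WCL, of
$$\beta_t\,\Phi\Big(\Psi\Big((1-\zeta)\big(\textstyle\int_t^T|\beta_s\vartheta_s|^2ds\big)^{-1/2}\Big)\Big)=1\quad(t<T),\qquad \beta_T=1.$$
Then $\bar\pi_t=\dfrac{\beta_t\vartheta_t}{\theta\sigma_t}e^{-\int_t^Tr_sds}$ is the only ONEC in $\mathbb L^2_{\mathbb F}$.

*Proof.* See Section A.9. □

**Theorem 5.3.** Let $r$ be possibly random. Assume that $\varsigma$ is bounded and that (NC) holds. Then exactly one $u\in\mathbb L^2_{\mathbb F}$ makes the feedback (3) a CNEC. If $r$ is deterministic, this feedback equals the ONEC of Theorem 5.1, and it is the only wealth-independent CNEC.

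*Proof.* See Section A.9. □

## 6 Concluding remark

In a complete market with bounded random coefficients, a deterministic interest rate and condition (NC), the open-loop SMMV problem has one and only one equilibrium. No regularity is assumed of the competing equilibria. The bounds and the Hölder continuity needed in the proof follow from the equilibrium condition and (NC).

We do not treat open-loop equilibria with a random interest rate, variables $\zeta$ that violate (NC), or incomplete markets. Closed-loop uniqueness is proved only within the class (3).

## A Proof of lemmas and theorems

### A.1 Auxiliary facts

**(P1)** Suppose that $\mathbb E_s|Y-\mathbb E_sY|\le\rho$ for every $s\ge t$. Approximation from above extends this bound to stopping times. The John–Nirenberg inequality (Kazamaki, 1994, Chapter 2) and Doob's inequality give
$$\Big\|\sup_{s\ge t}|\mathbb E_sY-\mathbb E_tY|\Big\|_{t,k}\le C_k\rho\qquad\text{for every }k<\infty.$$

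**(P2)** If $N_s=\int_t^s|z_v||z'_v|dv$, then $N_T^2=2\int_t^T(N_T-N_s)dN_s$. Conditioning and Cauchy–Schwarz give $\mathbb E_tN_T^2\le2\|z\|_{[t]}^2\|z'\|_{[t]}^2$.

**(P3)** The map $\mathcal Z$ commutes with point evaluation. On $[t,T]$ it also commutes with evaluation at $\mathcal F_t$-measurable points, as one sees by localizing to sets where the point is bounded. Consequently, adding $c\in L^2(\mathcal F_t)$ to $\Xi$ translates $m_s$, $n_s$ and $a_s$ by $c$ for $s\ge t$, and leaves $n_s(a_s)$ unchanged. In the same way, $\mathcal R_s(Y+c)=\mathcal R_s(Y)$ for $s\ge t$.

**(P4)** For Hilbert-valued $\phi$, the Burkholder–Davis–Gundy inequality (Marinelli and Röckner, 2016) and Doob's inequality give
$$\mathbb E_t\Big(\int_t^T\|\mathcal Z_s[\phi]\|^2ds\Big)^2\le C\,\mathbb E_t\|\phi\|^4$$
with a universal $C$. Write $\langle z\rangle_{t,t'}=(\mathbb E_t\int_t^{t'}|z_s|^2ds)^{1/2}$. If $|z_s|\le\Gamma\|\mathcal Z_s[\phi]\|$ a.e. on $[t,t']$ for a random variable $\Gamma$, then Cauchy–Schwarz gives
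$$\langle z\rangle_{t,t'}\le C\|\Gamma\|_{t,4}\,(\mathbb E_t\|\phi\|^4)^{1/4}.$$

**(P5)** For $\gamma\in(0,1/2)$, $\rho>0$ and continuous $\phi$, put
$$[\phi]^2=\int_0^\infty h^{-2-2\gamma}\int_{\mathbb R}|\phi(a+h)-\phi(a)|^2da\,dh,\qquad \|\phi\|_{\mathbb K}^2=\phi(0)^2+\rho^{2\gamma}[\phi]^2 .$$
The lemma of Garsia, Rodemich and Rumsey (1970) gives $|\phi(a)-\phi(a')|\le C_\gamma|a-a'|^\gamma[\phi]$. Thus the functions of finite norm form a separable Hilbert space $\mathbb K$, and
$$|\phi(a)|\le C_\gamma\big(1+|a/\rho|^\gamma\big)\|\phi\|_{\mathbb K}. \tag{9}$$

**(P6)** If $z$ is progressive and square-integrable, with values in a separable Hilbert space, then
$$\mathbb E_t\int_t^{t+\varepsilon}\|z_s-z_t\|^2ds=o(\varepsilon)\qquad dt\otimes d\mathbb P\text{-a.e.}$$
To prove this, let $h\ge0$ be progressive and put $h_t^*=\sup_{\varepsilon>0}\varepsilon^{-1}\mathbb E_t\int_t^{t+\varepsilon}h_sds$. We claim that, for $c>0$,
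$$c\,(dt\otimes d\mathbb P)(h^*>c)\le\mathbb E\int_0^Th_sds. \tag{10}$$
By monotone convergence we may assume that $h$ is bounded and that $\varepsilon$ ranges over a finite set. The conditional averages are then continuous in $t$.

Let $\tau_1$ be the first time at which one of these averages is at least $c$, and let $\varepsilon_1$ be the least corresponding length. Repeat the construction from $\tau_1+\varepsilon_1$. This gives a bounded number of disjoint intervals $[\tau_i,\tau_i+\varepsilon_i)$ covering $\{h^*>c\}$. Each $\varepsilon_i$ is $\mathcal F_{\tau_i}$-measurable, so
$$c\,\mathbb E\sum_i\varepsilon_i\le\mathbb E\sum_i\int_{\tau_i}^{\tau_i+\varepsilon_i}h_sds\le\mathbb E\int_0^Th_sds.$$
This proves (10).

Now let $z'$ be bounded, continuous and adapted, and put $h=\|z-z'\|^2$. Then
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbb E_t\int_t^{t+\varepsilon}\|z_s-z_t\|^2ds\le3h_t^*+3h_t.$$
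Such processes $z'$ are dense, so (10) proves (P6).

### A.2 Proof of Lemma 3.1

The function $g$ is nondecreasing and 1-Lipschitz, so $0\le G(y+h)-G(y)-g(y)h\le h^2/2$. Apply this with $y=a_t-\Xi$ and $h=a-a_t-\chi_\varepsilon$, and recall that $m_t(a_t)=0$. Using the lower bound for all $a$ and the upper bound for $a=a_t$, we get
$$-\tfrac12\mathbb E_t\chi_\varepsilon^2\le\mathcal J_t(\Xi+\chi_\varepsilon)-\mathcal J_t(\Xi)-\mathbb E_t\big[\chi_\varepsilon\big(1+m_{t+\varepsilon}(a_t)\big)\big]\le0 .$$

Choose $t$ at which (P6) holds a.s. for $\kappa$ and for the $\mathbb H^d$-valued process $n$. Up to errors $o(\sqrt\varepsilon)$ in the norm $\|\cdot\|_{t,2}$,
$$\chi_\varepsilon=v_t\cdot(W_{t+\varepsilon}-W_t),\qquad m_{t+\varepsilon}(a_t)=\int_t^{t+\varepsilon}n_s(a_t)\cdot dW_s=n_t(a_t)\cdot(W_{t+\varepsilon}-W_t).$$
Also $\mathbb E_t\chi_\varepsilon=\varepsilon v_t\cdot\kappa_t+o(\varepsilon)$. Substitution proves the lemma. □

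### A.3 Proof of Theorem 3.2

Let $\Xi$ be $\theta$ times the unperturbed terminal wealth. By (2), each perturbation changes $\Xi$ into $\Xi+\chi_\varepsilon$, where
$$v_s=\theta b_s^{-1}\sigma_s^\top\xi\quad\text{in (i)},\qquad v_s=\theta b_s^{-1}(\sigma_s^\top\xi-X_s^\xi\varsigma_s)-\theta u_s\quad\text{in (ii)}.$$
Here $X^\xi$ is the wealth obtained by holding $\xi$ from time $t$ on. In (ii) we used that, under $\Pi^u$, the increments of $X/b$ do not depend on wealth.

Apply (P6) to $\sigma/b$ and, in case (ii), to $\varsigma/b$ and $u$. Since $\mathbb E_t\sup_{t\le s\le t+\varepsilon}|X^\xi_s-X_t|^2\to0$, Lemma 3.1 applies for a.e. $t$ and every $\xi$.

If $e=0$ a.e., its upper bound gives the equilibrium property. Conversely, for a.e. $t$ we can choose $\xi\in L^2(\mathcal F_t;\mathbb R^d)$ so that $v_t=e_t/(1+|e_t|)$. Then $v_t\cdot e_t-|v_t|^2/2>0$ on $\{e_t\ne0\}$. The lower bound therefore forces $e_t=0$ a.s. at an equilibrium. □

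### A.4 Proof of Lemma 4.1

*Step 1: the identity.* We have
$$a-\mathbb E_t\Xi\le m_t(a)\le-\delta+\mathbb E_t(a+1-\Xi)_+ .$$
By Doob's inequality, the stopping times
$$\tau_N=\inf\{t\ge t_0:\ m_t(-N)\ge-\delta/2\ \text{ or }\ m_t(N)\le\delta/2\}\wedge T$$
equal $T$ for all large $N$, almost surely. On $\{\tau_N>t_0\}$ and for $t\in[t_0,\tau_N]$, the relation $V_t'=m_t$ gives
$$2\Delta_t=V_t(N)+V_t(-N)-\int_{-N}^N|m_t(a)|\,da. \tag{11}$$

For $0<\varepsilon\le\delta/4$, take an even convex $j_\varepsilon\in C^2$ with $j_\varepsilon(x)=|x|$ for $|x|\ge\varepsilon$. Let $A_t$ be the concave inverse of $m_t$ on $(-\delta,\infty)$. By Itô's formula and Fubini's theorem, before $\tau_N$ the process $\int_{-N}^Nj_\varepsilon(m_t(a))da$ has a martingale part and the drift
$$\frac12\int_{-N}^Nj_\varepsilon''(m_t(a))|n_t(a)|^2da=\frac12\int_{-\varepsilon}^\varepsilon j_\varepsilon''(x)\,|n_t(A_t(x))|^2A_t'(x)\,dx .$$
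Before $\tau_N$ we have $|A_t|\le N$ on $[-\delta/2,\delta/2]$. Concavity then gives $A_t'\le8N/\delta$ on $[-\delta/4,\delta/4]$. So the drift is bounded by a constant multiple of the integrable process $\|n_t\|^2_{\mathbb H^d}$, uniformly in $\varepsilon$.

The function $j_\varepsilon''$ has mass one on each side of zero. Hence the drift converges to $\beta_t|n_t(a_t)|^2=\beta_t|\kappa_t|^2$. By (11) and dominated convergence,
$$2\Delta_{t\wedge\tau_N}+\int_{t_0}^{t\wedge\tau_N}\beta_v|\kappa_v|^2dv$$
is a martingale. Now $0\le\Delta_t\le V_t(0)$, and $V(0)$ is a uniformly integrable martingale. Letting $N\to\infty$ and using $\Delta_T=0$ proves the identity in (4).

*Step 2: the curvature.* Put $Q=g(a_t-\Xi)$. Then $\mathbb E_tQ=0$, and $\mathbb E_tQ^2\le2\Delta_t$ because $g^2\le2G$. Cantelli's inequality gives
$$\mathbb P_t(Q>-x)\ge\frac{x^2}{x^2+2\Delta_t},\qquad x>0. \tag{12}$$
Since $m_t'(a)=\mathbb P_t(a-\Xi>-\ell)$, the choice $x=\delta$ yields
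$$\beta_t\le1/m_t'(a_t)\le\Theta_t:=1+2\Delta_t/\delta^2 .$$
By Step 1, $\Theta$ has drift $-\delta^{-2}|\kappa|^2\beta\ge-\delta^{-2}|\kappa|^2\Theta$. Thus $\Theta_t\exp(\delta^{-2}\int_{t_0}^t|\kappa_v|^2dv)$ is a local submartingale of class (D). As $\Theta_T=1$, this proves the bound in (4), and also $\Theta\le\Lambda$.

On $\{Q>-\delta/2\}$ we have $a_t+y-\Xi>-\ell$ for all $y\ge-\delta/2$. So (12) with $x=\delta/2$ gives $m_t'(a_t+y)\ge1/(4\Lambda)$ for these $y$. Hence $m_t(a_t+\cdot)$ is a profile.

*Step 3: the increments.* Integrating the profile gives
$$V_t(a_t+y)-\Delta_t\ge\underline p\,(\varepsilon|y|-\varepsilon^2/2),\qquad y\in\mathbb R,\quad 0<\varepsilon\le\delta/2 .$$
Take $y=a_s-a_t$ and use $\mathbb E_sV_t(a_s)=\Delta_s$. This gives
$$\underline p\big(\varepsilon\,\mathbb E_s|a_t-a_s|-\varepsilon^2/2\big)\le\Delta_s-\mathbb E_s\Delta_t\le\tfrac12\bar\kappa^2\Lambda(t-s).$$
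With $\varepsilon=\frac\delta2\sqrt{(t-s)/T}$ we obtain $\mathbb E_s|a_t-a_s|\le C\sqrt{t-s}$.

The case $t=T$ shows that $a_s-\mathbb E_s\Xi$ is bounded, so $a_s\in L^2$. For $s'\in[s,t]$ we also get $\mathbb E_{s'}|a_t-\mathbb E_{s'}a_t|\le2C\sqrt{t-s}$. Now (P1) gives (5). □

### A.5 Proof of Lemma 4.2

Fix $t$ and $x$. Let $q\in(0,1/8]$ satisfy $c'q^2\le c/2$; it will be reduced once more below. Define
$$s_j=q^j\sqrt{T-t},\qquad \tau_j=T-s_j^2,\qquad y_j=\frac{\mathbb E_{\tau_j}K-x}{s_j},\qquad N_j=\frac{\mathbb E_{\tau_{j+1}}K-\mathbb E_{\tau_j}K}{s_j}.$$
Then $y_{j+1}=(y_j+N_j)/q$. Given $\mathcal F_{\tau_j}$, the variable $N_j$ has mean zero and variance in $[c/2,c']$. By (P1), its conditional fourth moment is bounded in terms of $c'$ alone. Put $M=2\vee4\sqrt{c'}$ and $\varphi(y)=1\wedge(M/|y|)$.

If $|y_j|\ge M$, we split according to whether $|N_j|>|y_j|/2$ and get
$$\mathbb E_{\tau_j}\varphi(y_{j+1})\le\frac{4c'}{y_j^2}+\frac{2qM}{|y_j|}\le\frac12\varphi(y_j).$$

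If $|y_j|<M$, the Paley–Zygmund inequality gives $\mathbb P_{\tau_j}(|y_j+N_j|\ge\sqrt c/2)\ge\varepsilon_0$, where $\varepsilon_0\in(0,1]$ depends only on $(c,c')$. Choose $q$ so small that $2qM/\sqrt c\le1/2$. Then $\mathbb E_{\tau_j}\varphi(y_{j+1})\le1-\varepsilon_0/2$.

In both cases $\mathbb E_{\tau_j}\varphi(y_{j+1})\le q^\alpha\varphi(y_j)$, where $\alpha\in(0,1)$ is defined by $q^\alpha=1-\varepsilon_0/2$.

Finally, $\mathbb P_{\tau_j}(|K-x|\le s_j)\le\varphi(y_j)$. This is trivial if $|y_j|<M$, and otherwise Chebyshev's inequality bounds the probability by $4c'/y_j^2\le\varphi(y_j)$. Therefore $\mathbb P_t(|K-x|\le s_j)\le q^{j\alpha}$, and (6) holds with $H=q^{-\alpha}$. □

### A.6 Proof of Lemma 4.3

Put $\tilde Y=Y-\mathbb E_sY$. By Chebyshev's inequality, $\mathbb P_s(\tilde Y\le\delta/4)\ge1/2$. Hence the nondecreasing function $c\mapsto\mathbb E_sf(c-\tilde Y)$ has slope at least $\underline p/2$ on $[-\delta/4,\infty)$. Its absolute value at zero is at most $\rho_0$. It therefore has a unique zero, which lies in $[-\delta/8,\delta/8]$. The functions attached to $Y$ and $Y'$ differ by at most $\|Y-Y'\|_{[s]}$. This proves (8).

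The bound for $\mathcal I$ follows from (P2), since $P\ge\underline p$ and $\|\eta\|_{[t_0]}\le1$.

Put $x_s=\mathbb E_s[pY]/P_s$ and $z_s=\mathcal Z_s[pY]-x_s\eta_s$. Itô's formula gives
$$dx_s=P_s^{-1}z_s\cdot(dW_s-P_s^{-1}\eta_sds),\qquad x_{t_1}=Y .$$
From $f(y)=py+\psi(y)$ we obtain
$$\mathbb E_sf(a-Y)=P_s(a-x_s)+\mu_s^Y(a),\qquad \mathcal Z_s[f(\cdot-Y)](a)=(a-x_s)\eta_s-z_s+\nu_s^Y(a).$$
At $a=a_s^Y$ the first expression vanishes, so the second equals $\mathcal R_s(Y)-z_s$. Thus (7) is equivalent to $z=\kappa+\mathcal R(Y)$, and this implies $Y=x_{t_0}+\mathcal T(Y)$.

Conversely, suppose that $Y=c+\mathcal T(Y)$ with $c$ measurable for $\mathcal F_{t_0}$. Let $x'$ be $c$ plus the running integral that defines $\mathcal T(Y)$. Then $Px'$ is a local martingale with square-integrable supremum and terminal value $pY$. Hence $x'=x$, and $z=\kappa+\mathcal R(Y)$. □

### A.7 Proof of Lemma 4.4

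*Step 1: common estimates.* Fix $t\in[t_0,t_1)$. In (ii) and (iii), put $\rho=L\sqrt{T-t}$. In all cases $\rho\le1$. By (P3) we may assume that $\mathbb E_tY^0=\mathbb E_tY^1=0$. Write
$$D=Y^1-Y^0,\qquad Y^w=Y^0+wD,\qquad \hat a_s=a_s^{Y^1}-a_s^{Y^0},\qquad a_s^w=a_s^{Y^0}+w\hat a_s .$$
By (8) and (P1), there are random variables $A$ and $\hat A$ such that $|a^w_s|\le A$ and $|\hat a_s|\le\hat A$ for $s\in[t,t_1]$, and
$$\|A\|_{t,k}+\|Y^w\|_{t,k}\le C_k\rho,\qquad \|\hat A\|_{t,k}+\|D\|_{t,k}\le C_k\|D\|_{[t]}\qquad(k<\infty). \tag{13}$$

Take $t'\in(t,t_1]$. Suppose that, for every $w$, the function $a\mapsto\mathbb E_{t'}f'(a-Y^w)$ is $\alpha$-Hölder with deterministic constant $H'$. For $U\in L^2(\mathcal F_{t_1})$, set
$$\phi^{w,U}(a)=\mathbb E_{t'}[U\psi'(a-Y^w)].$$
The increment $k_h(a)=f'(a+h-Y^w)-f'(a-Y^w)$ is nonnegative for $h>0$, and $\int k_h(a)da\le h$. Cauchy–Schwarz gives
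$$|\phi^{w,U}(a+h)-\phi^{w,U}(a)|^2\le\mathbb E_{t'}[U^2k_h(a)]\,\big(1\wedge H'h^\alpha\big).$$
So $\phi^{w,U}$ is continuous. Use (P5) with $\gamma=\alpha/4$ and the present $\rho$. Integrating in $a$ and $h$,
$$[\phi^{w,U}]^2\le\mathbb E_{t'}[U^2]\int_0^\infty h^{-1-2\gamma}(1\wedge H'h^\alpha)\,dh=\frac4\alpha\sqrt{H'}\;\mathbb E_{t'}[U^2]. \tag{14}$$

For real $x^0,x^1$ and $x^w=(1-w)x^0+wx^1$, we have
$$\psi(x^1-Y^1)-\psi(x^0-Y^0)=\int_0^1(x^1-x^0-D)\,\psi'(x^w-Y^w)\,dw .$$
Apply $\mathbb E_{t'}$ and then $\mathcal Z$, regarding $w\mapsto\phi^{w,U}$ as an element of $L^2([0,1];\mathbb K)$. The resulting identity holds a.e., simultaneously for all rational $(x^0,x^1)$. By (9), both sides are continuous in $(x^0,x^1)$, so we may insert the random zeros. Thus, a.e. on $[t,t']$,
$$S_s:=\nu_s^{Y^1}(a_s^{Y^1})-\nu_s^{Y^0}(a_s^{Y^0})=\int_0^1\Big(\hat a_s\,\mathcal Z_s[\phi^{w,1}](a_s^w)-\mathcal Z_s[\phi^{w,D}](a_s^w)\Big)dw. \tag{15}$$
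By (9),
$$|\mathcal Z_s[\phi](a_s^w)|\le\Gamma\,\|\mathcal Z_s[\phi]\|_{\mathbb K^d},\qquad \Gamma:=C_\gamma\big(1+(A/\rho)^\gamma\big). \tag{16}$$
By (13), each conditional moment of $\Gamma$ is bounded independently of $\rho$.

*Step 2: proof of (i).* Take $t'=t_1$ and $H'=H$. Since $|\psi'(y)|\le H|y|^\alpha$, (14) gives
$$\|\phi^{w,U}\|_{\mathbb K}\le C|U|\big(|Y^w|^\alpha+\rho^\gamma\big).$$
Hence $(\mathbb E_t\|\phi^{w,U}\|_{\mathbb K}^4)^{1/4}\le C\rho^\gamma\|U\|_{t,8}$. Apply (P4) to the two terms of (15), with the multipliers $\hat A\Gamma$ and $\Gamma$ respectively. Minkowski's inequality and (13) give
$$\langle S\rangle_{t,t_1}\le C\rho^\gamma\|D\|_{[t]} .$$
For the other part of $\mathcal R$, (8) and Cauchy–Schwarz give
$$\big|\mu_s^{Y^1}(a_s^{Y^1})-\mu_s^{Y^0}(a_s^{Y^0})\big|\le H\,\mathbb E_s\Big[|\hat a_s-D|\max_{i=0,1}|a_s^{Y^i}-Y^i|^\alpha\Big]\le C\rho^\alpha\|D\|_{[t]} .$$
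Since $P\ge\underline p$, $\|\eta\|_{[t_0]}\le1$ and $t$ was arbitrary, (i) follows.

*Step 3: proof of (ii).* Now $p=1$, $\eta=0$ and $\psi(y)=(-\ell-y)_+$. Take $Y^0=Y^1=Y$ in Step 1, and put $B=\{|Y^0|\vee|Y^1|>\delta/2\}$. By (13) and Markov's inequality,
$$\mathbb P_t(B)+\mathbb P_t(A\ge\delta/2)\le C_k\rho^k\qquad\text{for every }k. \tag{17}$$
Split $\psi(\cdot-Y)$ according to $B$ and $B^c$.

The first part has $\mathbb H$-norm at most $1_B(|Y|+2)$. We apply (P4) to it with the multiplier $2(1+A^2)$.

The second part has norm at most $3$ and vanishes on $(-\delta/2,\infty)$. Its integrand vanishes there too, so we may use the multiplier $2(1+A^2)1_{\{A\ge\delta/2\}}$.

Hölder's inequality and (17) give $\langle\mathcal R(Y)\rangle_{t,T}\le C\rho^2$. As $t$ was arbitrary, (ii) follows.

*Step 4: proof of (iii).* Take $t'=(t+T)/2$. Since
$$\mathbb E_{t'}g'(a-Y^w)=\mathbb P_{t'}(Y^w+\zeta<a+1),$$
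(6) allows $H'=H(T-t')^{-\alpha/2}$. Then $\rho^{2\gamma}\sqrt{H'}\le C$. By (14) and $|\psi'|\le1$,
$$(\mathbb E_t\|\phi^{w,U}\|_{\mathbb K}^4)^{1/4}\le C\|U\|_{t,4}.$$
For $U\in\{1,D\}$, write $U=U1_B+U1_{B^c}$, with $B$ as in Step 3. By (17), $\|U1_B\|_{t,4}\le C\rho\|U\|_{t,8}$.

The function $\phi^{w,U1_{B^c}}$ vanishes on $(-\delta/2,\infty)$. For this part, $\Gamma$ in (16) can be replaced by $\Gamma1_{\{A\ge\delta/2\}}$, which has $\|\cdot\|_{t,8}$-norm at most $C\rho$.

Using both bounds in (15) and (P4), we obtain
$$\big\langle\mathcal R(Y^1)-\mathcal R(Y^0)\big\rangle_{t,(t+T)/2}^2\le C(T-t)\|D\|_{[t_0]}^2 .$$
Apply this at the times $T-2^{-j}(T-t)$ for $j\ge0$, take $\mathbb E_t$, and sum over $j$. This proves (iii). □

### A.8 Proof of Theorem 4.5

We call $t_0$ *good* if (E) has a solution on $[t_0,T]$ and any two solutions there differ by an $\mathcal F_{t_0}$-measurable variable.

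*Step 1: an interval ending at $T$.* Put $L=C_1\vee(\bar\kappa+\sqrt{c_0}/2)$. For $T_1\in[T_0,T)$, let $\mathcal C$ be the set of $Y\in L^2(\mathcal F_T)$ such that $\mathbb E_{T_1}Y=0$ and
$$\Big\|Y-\int_{T_1}^T\kappa_s\cdot dW_s\Big\|_{[t]}\le\tfrac12\sqrt{c_0(T-t)}\qquad\text{for all }t\in[T_1,T].$$
This set is nonempty, convex, and complete for $\|\cdot\|_{[T_1]}$. Its elements satisfy $\|Y\|_{[t]}\le L\sqrt{T-t}$. By (NC) and the triangle inequality, they also satisfy
$$\tfrac14c_0(T-t)\le\operatorname{Var}_t(Y+\zeta)\le4C_0(T-t).$$
Lemma 4.2 therefore gives (6) for $K=Y+\zeta$, with $(\alpha,H)$ independent of $Y$ and $T_1$.

For $f=g$ and $(t_0,t_1)=(T_1,T)$, equation (7) is (E), and
$$\mathcal T(Y)=\int_{T_1}^T\big(\kappa_s+\mathcal R_s(Y)\big)\cdot dW_s .$$
Fix $T_1$ so close to $T$ that $L\sqrt{T-T_1}\le\rho_0$ and the following two statements hold.

- By Lemma 4.4(ii), $\mathcal T(Y)\in\mathcal C$ whenever $\|Y\|_{[t]}\le L\sqrt{T-t}$ for all $t\in[T_1,T]$.
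- By Lemma 4.4(iii), $\mathcal T$ is a contraction on $\mathcal C$.

By Lemma 4.3, the fixed point solves (E) on $[T_1,T]$.

Conversely, let $\Xi$ be any solution on $[T_1,T]$. Since $a_T=\Xi$, (5) gives $\|\Xi\|_{[t]}\le L\sqrt{T-t}$. Lemma 4.3 and the first statement give $\Xi-\mathbb E_{T_1}\Xi=\mathcal T(\Xi)\in\mathcal C$. By (P3), this variable is the fixed point. So $T_1$ is good.

Consequently, every solution $\Xi$ on $[T_1,T]$ satisfies (6) with $K=\Xi+\zeta$ and $t_0=T_1$. By conditioning, for each $t\le T_1$ the function
$$m_t'(a)=\mathbb P_t(\Xi+\zeta<a+1)$$
is $\alpha$-Hölder with the same constant $H_1=H(T-T_1)^{-\alpha/2}$.

*Step 2: steps of uniform length.* Let $C$ be the constant of Lemma 4.4(i) for $(\alpha,H_1)$. Choose $\rho\in(0,\rho_0]$, and then $h>0$, such that
$$3\underline p^{-2}C\rho^{\alpha/4}\le\tfrac12,\qquad 3\underline p^{-2}\bar\kappa\sqrt h\le\rho/2,\qquad C_1\sqrt h\le\rho .$$
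Suppose that $t_1\in(0,T_1]$ is good, and put $t_0=(t_1-h)\vee0$. We show that $t_0$ is good.

Let $\Xi$ solve (E) on $[t_1,T]$, and put $f=m_{t_1}(a_{t_1}+\cdot)$. By Lemma 4.1 and Step 1, $f$ is a profile whose derivative is $\alpha$-Hölder with constant $H_1$.

Since $t_1$ is good, the solutions on $[t_1,T]$ are exactly the variables
$$\Xi^Y=\Xi-a_{t_1}+Y,\qquad Y\in L^2(\mathcal F_{t_1}).$$
We have $\mathbb E_{t_1}g(a-\Xi^Y)=f(a-Y)$. Hence the zero associated with $\Xi^Y$ at time $t_1$ is $Y$, and (E) for $\Xi^Y$ on $[t_0,t_1]$ is equation (7).

The quotient $L^2(\mathcal F_{t_1})/L^2(\mathcal F_{t_0})$, restricted to elements with finite norm $\|\cdot\|_{[t_0]}$, is a Banach space. On its closed ball of radius $\rho$, Lemmas 4.3 and 4.4(i) show that $\mathcal T$ is $\frac12$-Lipschitz. Also $\|\mathcal T(0)\|_{[t_0]}\le\rho/2$. So $\mathcal T$ has a unique fixed point in the ball, which gives a solution of (E) on $[t_0,T]$.

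If $\Xi^Y$ is any solution on $[t_0,T]$, then (5) gives $\|Y\|_{[t_0]}\le C_1\sqrt h\le\rho$. Thus $Y$ is that fixed point in the quotient, and $t_0$ is good.

The length $h$ does not depend on $t_1$, so after finitely many steps $0$ is good. Since $\mathcal F_0$ is trivial, this proves existence and uniqueness. The Hölder continuity was shown in Step 1. □

### A.9 Proofs of Theorem 5.1, Corollary 5.2 and Theorem 5.3

Let $\kappa=\vartheta-\varsigma$, which is bounded in all three statements. By the existence and uniqueness theorem for Lipschitz BSDEs (Pardoux and Peng, 1990), each $\Xi\in L^2(\mathcal F_T)$ has a unique representation
$$\Xi=c+\theta\int_0^Tu_s\cdot(dW_s+\kappa_sds),\qquad c\in\mathbb R,\quad u\in\mathbb L^2_{\mathbb F}. \tag{18}$$
By (2), the terminal wealth generated by $\Pi^u$ differs from $\Xi/\theta$ by a constant. Thus the feedbacks (3) correspond bijectively to $L^2(\mathcal F_T)$ modulo constants.

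*Theorem 5.1.* Here $\varsigma=0$, and every control has the form $\pi=b(\sigma^\top)^{-1}u$ for a unique $u$. Existence and uniqueness follow from (18) and Theorems 3.2(i) and 4.5. By the Hölder continuity, the two one-sided derivatives of $m_t$ at $a_t$ both equal $\mathbb P_t(X_T^{\bar\pi}+\zeta/\theta\le\lambda_t)$. The remaining formulas are then (4).

*Corollary 5.2.* For the stated control, $\Xi=\theta X_T^{\bar\pi}$ is a constant plus $\int_0^T\beta_s\vartheta_sdW_s$. Put $S_t^2=\int_t^T|\beta_s\vartheta_s|^2ds$ and $y=(a+\ell-\mathbb E_t\Xi)/S_t$. A Gaussian computation gives
$$m_t(a)=-\ell+S_t\int_{-\infty}^y\Phi(x)\,dx,\qquad n_t(a)=-\Phi(y)\beta_t\vartheta_t .$$
At $a=a_t$ we have $y=\Psi(\ell/S_t)$, so the equation for $\beta$ gives $n_t(a_t)=-\vartheta_t$. By Theorem 3.2(i), $\bar\pi$ is an ONEC. It is the only one by Remark 2.1 and Theorem 5.1.

*Theorem 5.3.* Boundedness of $r$ gives $|1-b_t|\le C(T-t)$. Hence
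$$\Big|\int_t^Tb_s\varsigma_s\cdot dW_s\Big|=\Big|1-b_t-\int_t^Tb_s(r_s+\varsigma_s\cdot\vartheta_s)\,ds\Big|\le C(T-t),$$
and therefore $\mathbb E_t\int_t^T|\varsigma_s|^2ds\le C(T-t)^2$. By the triangle inequality, (NC) holds for $\kappa=\vartheta-\varsigma$ after changing $(T_0,c_0,C_0)$. The first assertion follows from (18) and Theorems 3.2(ii) and 4.5.

If $r$ is deterministic, (3) describes all wealth-independent feedbacks, and both parts of Theorem 3.2 impose the same equation. This proves the second assertion. □

## References

Armstrong, S. N., & Zeitouni, O. (2016). Local asymptotics for controlled martingales. *Annals of Applied Probability*, 26. arXiv:1402.2402.

Basak, S., & Chabakauri, G. (2010). Dynamic mean-variance asset allocation. *Review of Financial Studies*, 23, 2970–3016.

Ben-Tal, A., & Teboulle, M. (2007). An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, 17, 449–476.

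Björk, T., Khapko, M., & Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. *Finance and Stochastics*, 21, 331–360.

Černý, A. (2020). Semimartingale theory of monotone mean-variance portfolio allocation. *Mathematical Finance*, 30. arXiv:1903.06912.

Frei, C., & dos Reis, G. (2011). A financial market with interacting investors: Does an equilibrium exist? *Mathematics and Financial Economics*, 4, 161–182.

Garsia, A. M., Rodemich, E., & Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal*, 20, 565–578.

Gurel-Gurevich, O., Peres, Y., & Zeitouni, O. (2014). Localization for controlled random walks and martingales. *Electronic Communications in Probability*, 19. arXiv:1309.4512.

Hernández, C. (2021). On quadratic multidimensional type-I BSVIEs, infinite families of BSDEs and their applications. arXiv:2111.11131.

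Hu, Y., Jin, H., & Zhou, X. Y. (2012). Time-inconsistent stochastic linear-quadratic control. *SIAM Journal on Control and Optimization*, 50, 1548–1572.

Hu, Y., Jin, H., & Zhou, X. Y. (2017). Time-inconsistent stochastic linear-quadratic control: Characterization and uniqueness of equilibrium. *SIAM Journal on Control and Optimization*, 55, 1261–1279.

Hu, Y., Shi, X., & Xu, Z. Q. (2023). Constrained monotone mean-variance problem with random coefficients. *SIAM Journal on Financial Mathematics*, 14, 838–854.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579. Springer.

Liang, Z., Wang, S., & Xia, J. (2024). An integral equation in portfolio selection with time-inconsistent preferences. arXiv:2412.02446.

Liang, Z., Xia, J., & Yuan, F. (2023). Dynamic portfolio selection for nonlinear law-dependent preferences. arXiv:2311.06745.

Maccheroni, F., Marinacci, M., Rustichini, A., & Taboga, M. (2009). Portfolio selection with monotone mean-variance preferences. *Mathematical Finance*, 19, 487–521.

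Marinelli, C., & Röckner, M. (2016). On the maximal inequalities of Burkholder, Davis and Gundy. *Expositiones Mathematicae*, 34, 1–26.

Pardoux, É., & Peng, S. (1990). Adapted solution of a backward stochastic differential equation. *Systems & Control Letters*, 14, 55–61.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23, 165–180.

Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 118, 503–515.

Trybuła, J., & Zawisza, D. (2019). Continuous-time portfolio choice under monotone mean-variance preferences: Stochastic factor case. *Mathematics of Operations Research*, 44, 966–987.

Wang, T. (2018). Uniqueness of equilibrium strategies in dynamic mean-variance problems with random coefficients. arXiv:1802.01078.

Wang, Y., Chen, Y., & Liu, J. (2025). Time-consistent portfolio selection with monotone mean-variance preferences. arXiv:2502.11052.

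Wang, Y., Chen, Y., Liu, J., & Cui, Z. (2024). Strictly monotone mean-variance preferences with applications to portfolio selection. Preprint.
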